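\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cov}{\mathrm{cov}}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A Short Proof that a Minimum $l_1$ Norm Estimator in Linear Models Dominates Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear model is considered whose noise is a random combination of the columns of a known matrix. A theorem of Barone and Lari gives a threshold on the noise variance above which a minimum $l_1$ norm estimator has smaller mean square error than least squares. A short proof is given, which rests on one fact: in the coordinates of the theorem every design column is parallel to a noise column. No linear programming, generalized inverse or preliminary special case is needed. The same threshold is obtained, against every linear unbiased estimator at once. It is also shown by examples that the $l_1$ norm must be taken in those coordinates, as the original proof does, since the statement is false otherwise.
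\end{abstract}

\section*{Introduction}

When a design matrix is ill-conditioned, a biased estimator can be much more accurate than least squares. With bold type for random quantities and a prime for the transpose, the model studied here is
\begin{equation}\label{model}
\bd=V\xi+\beps,\qquad \beps=V_e\bet,\qquad E[\bet]=0,\quad \cov[\bet]=\sigma^2I_{m-p},
\end{equation}
where $V\in\R^{n\times p}$ has rank $p$, $V_e\in\R^{n\times(m-p)}$ and $m-p\ge n$. Complex models are put in this form by separating real and imaginary parts. The linear unbiased estimators of $\xi$ are the vectors $L\bd$ with $LV=I_p$, and we write
$$MSE_L=E[\|L\bd-\xi\|_2^2]$$
for their mean square error. Least squares is the case $L=V^+=(V'V)^{-1}V'$, with error $MSE_{LS}$.

Barone and Lari \cite{bl} estimate $\xi$ and $\bet$ together, by an exact fit of the data with minimum $l_1$ norm. Their main result \cite[Theorem 1]{bl} is that this estimator beats least squares when $\sigma^2$ exceeds a threshold, expressed through the generalized singular value decomposition (GSVD) of $(V,V_e)$. They first represent the estimator as a basic solution of a linear program. They then treat two special cases by expanding the loss in the moments of the data. In the general case they pass to GSVD coordinates, eliminate the noise by a generalized inverse, minimize the resulting separable function and refer back to the earlier computations. We know of no other proof.

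We keep their coordinates, in which the threshold is stated. There each design column is a multiple of one noise column, and this settles both sides of the comparison. The $l_1$ minimizer does not use the shorter of two parallel columns, which gives its error directly. An unbiased linear estimator cannot tell the two columns apart, so it passes the corresponding noise on to the estimate.

Some care is needed with the statement. The estimator is introduced in \cite{bl} with the $l_1$ norm of the original variables, and $\sigma^2$ as the variance of the entries of $\beps$. The proof there takes the $l_1$ norm of the GSVD variables, and its error formulas are those for $\cov[\bet]=\sigma^2I$. These readings are not equivalent. We follow the proof on both points, and we show that the theorem is false if either one is read the other way.

The ingredients are classical. The use of the GSVD for the model (\ref{model}) goes back to Paige \cite{paige}; see also \cite{knusel}. The closed form of the estimator is due to \cite{bl}. It is a principal component estimator, whose comparison with least squares was studied by Marquardt \cite{marq}; see also \cite{dfku}. Our lower bound on $MSE_L$ is the trace form of the Gauss--Markov--Aitken theorem \cite{aitken}, and is proved below in two lines. Apart from the decomposition appearing in the statement, no outside result is used.

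Section one defines the estimator and finds its error. Section two contains the theorem. Section three gives the examples.

\section{Explicit form of the estimation error}

As in \cite{bl}, the GSVD \cite{ps} of the pair $(V,V_e)$ is written
$$V=X\cA U_1,\quad V_e=X\cB U_2,\qquad
\cA=\begin{bmatrix}0\\ \cA_p\end{bmatrix},\quad
\cB=\begin{bmatrix}I_{n-p}&0&0\\ 0&\cB_p&0\end{bmatrix},$$
with $X$ invertible, $U_1$ and $U_2$ orthogonal, and
$$\cA_p=\diag[\alpha_1,\dots,\alpha_p],\qquad \cB_p=\diag[\beta_1,\dots,\beta_p],$$
$$0<\alpha_1\le\dots\le\alpha_p,\qquad \beta_1\ge\dots\ge\beta_p\ge0 .$$
Here $\alpha_1>0$ because $V$ has rank $p$. Let $q$ be the number of indices with $\alpha_j>\beta_j$, and put
$$\gamma_j=\beta_j/\alpha_j,\qquad \tilde\xi=U_1\xi,\qquad \tilde\bet=U_2\bet .$$
Then $\gamma_j\ge1$ exactly when $j\le p-q$, and $E[\tilde\bet\tilde\bet']=\sigma^2I$. If $e_i$ denotes the $i$-th coordinate vector, the parallel columns are
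\begin{equation}\label{par}
\cB e_{n-p+j}=\gamma_j\,\cA e_j,\qquad j=1,\dots,p .
\end{equation}

The estimator is $\bxi_D=U_1'y$, where $(y,v)$ solves
\begin{equation}\label{est}
\min\ \|y\|_1+\|v\|_1\quad\mbox{subject to}\quad \cA y+\cB v=X^{-1}\bd .
\end{equation}
The problem is feasible, so its solutions form a non-empty compact set. We take one with the smallest $\|y\|_1$; this matters only if some $\alpha_j=\beta_j$, and it gives the solution chosen in the proof of \cite[Theorem 1]{bl}. We write $MSE_D=E[\|\bxi_D-\xi\|_2^2]$.

\begin{lem}\label{lem}
For every realization of the noise,
$$y_j-\tilde\xi_j=\begin{cases}-\tilde\xi_j&\mbox{if } j\le p-q,\\ \gamma_j\tilde\bet_{n-p+j}&\mbox{if } j>p-q.\end{cases}$$
\end{lem}
\underline{proof.}

\noindent Let $k=n-p+j$. The unknowns $y_j$ and $v_k$ occur only in the $k$-th constraint, which after division by $\alpha_j$ reads
\begin{equation}\label{row}
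y_j+\gamma_jv_k=\tilde\xi_j+\gamma_j\tilde\bet_k .
\end{equation}
If $\gamma_j\ge1$ then $y_j=0$, for otherwise replacing $(y_j,v_k)$ by $(0,\,v_k+y_j/\gamma_j)$ would lower $\|y\|_1$ without raising the objective. If $\gamma_j<1$ then $v_k=0$, for otherwise replacing $(y_j,v_k)$ by $(y_j+\gamma_jv_k,\,0)$ would lower the objective; now use (\ref{row}). $\;\;\Box$

\section{The condition on $\xi$, $V_e$ and $\sigma^2$}

The next statement, with $L=V^+$, is the theorem of Barone and Lari. Their additional hypothesis $\beta_p>0$ is not needed.

\begin{teo}\label{main}
Let $\mathrm{rank}(V)=p$, $m-p\ge n$ and $q<p$. If
\begin{equation}\label{thr}
\sigma^2>\frac{\sum_{j=1}^{p-q}\tilde\xi_j^2}{\sum_{j=1}^{p-q}\beta_j^2\alpha_j^{-2}},
\end{equation}
then $MSE_D<MSE_L$ for every $L$ with $LV=I_p$. In particular $MSE_D<MSE_{LS}$.
\end{teo}
\underline{proof.}

\noindent Since $L\bd-\xi=LX\cB\,\tilde\bet$, the ratio $MSE_L/\sigma^2$ is the sum of the squared lengths of the columns of $LX\cB$. By (\ref{par}) and $LX\cA=U_1'$, column $n-p+j$ is $\gamma_jU_1'e_j$, of length $\gamma_j$. Using in turn Lemma \ref{lem} (with $\|\bxi_D-\xi\|_2=\|y-\tilde\xi\|_2$), condition (\ref{thr}) and these $p$ columns, we get
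$$MSE_D=\sum_{j\le p-q}\tilde\xi_j^2+\sigma^2\sum_{j>p-q}\gamma_j^2\;<\;\sigma^2\sum_{j=1}^p\gamma_j^2\;\le\;MSE_L.\qquad\Box$$

The proof is now complete. The rest of the paper discusses the scope of the statement.

\medskip
\noindent\underline{Remark 1}
Let $X_0$ consist of the first $n-p$ columns of $X$. The columns of $LX\cB$ neglected above are those of $LX_0$ and zero columns. Hence, with the Frobenius norm,
\begin{equation}\label{gap}
MSE_L-MSE_D=\sigma^2\Big(\sum_{j=1}^{p-q}\gamma_j^2+\|LX_0\|_F^2\Big)-\sum_{j=1}^{p-q}\tilde\xi_j^2 ,
\end{equation}
which gives the exact threshold for each $L$. Least squares applied to the transformed data $X^{-1}\bd$ corresponds to the left inverse
$$G=U_1'\,[\,0\,|\,\cA_p^{-1}]\,X^{-1}.$$
As $GX_0=0$, condition (\ref{thr}) is necessary as well as sufficient for $MSE_D<MSE_G$. The value $\sigma^2\sum_j\gamma_j^2$ given for least squares in \cite{bl} is $MSE_G$, and it equals the error of $V^+\bd$ only if $V^+X_0=0$. Theorem \ref{main} covers both estimators.

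\medskip
\noindent\underline{Remark 2}
By Lemma \ref{lem}, $\bxi_D$ is the orthogonal projection of $G\bd$ on the span of the last $q$ columns of $U_1'$. It is thus linear in $\bd$, and the theorem holds for any zero mean noise with $\cov[\beps]=\sigma^2V_eV_e'$. This includes white $\beps$ when $V_eV_e'=I_n$.

\medskip
\noindent\underline{Remark 3}
When $\beta_p>0$, substituting the GSVD gives
\begin{equation}\label{eig}
V'(V_eV_e')^{-1}V=U_1'\,\diag[\gamma_1^{-2},\dots,\gamma_p^{-2}]\,U_1 .
\end{equation}
For orthogonal $V_e$ the numbers $1/\gamma_j$ are therefore the singular values of $V$, and Theorem \ref{main} yields \cite[Proposition 3]{bl}. If they all equal one, the threshold is $\xi'\xi/p$, as in \cite[Proposition 2]{bl}. There each component is set to zero or to its least squares value with equal probability, independently of the data. This halves the gain (\ref{gap}) and does not change its sign.

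\section{Examples}

Let $\bxi_O$ be the $x$-part of the solution of the problem in the original variables,
$$\min\ \|x\|_1+\|h\|_1\quad\mbox{subject to}\quad Vx+V_eh=\bd .$$
This problem is equivalent to (\ref{est}) if $U_1$ and $U_2$ are signed permutations, but other orthogonal matrices do not preserve the $l_1$ norm. The examples below hold for any noise distribution with the stated moments, and the $\gamma_j$ are computed from (\ref{eig}).

The first example shows that Theorem \ref{main} is false for $\bxi_O$. Take
$$V=\frac1{10}\begin{bmatrix}1&-1\\ 8&8\end{bmatrix},\qquad V_e=I_2,\qquad \xi=\begin{bmatrix}6\\ 6\end{bmatrix},\qquad\sigma=1 .$$
Then $\gamma_1^2=50$, $\gamma_2^2=25/32$ and $q=1$. The first row of $U_1$ is $\pm[1,-1]/\sqrt2$, so $\tilde\xi_1=0$ and (\ref{thr}) holds. From $\|Vx\|_1\le0.9\|x\|_1$ we get
$$\|x\|_1+\|\bd-Vx\|_1\ge\|\bd\|_1+0.1\|x\|_1 ,$$
and so $\bxi_O=0$ for all data. Its mean square error is $72$, whereas $MSE_{LS}=50+25/32$ and $MSE_D=25/32$.

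The second example shows that no larger threshold would give the theorem for $\bxi_O$. Take $n=p=1$, $V=0.9$ and $V_e=[0.6,\ 0.8]$, so that $\gamma_1=10/9$ and $q=0$. Every feasible pair satisfies $|\bd|\le0.9|x|+0.8\|h\|_1$, hence the only minimizer is $x=\bd/0.9$, $h=0$. Thus $\bxi_O$ is the least squares estimator, and there is no strict improvement for any $\sigma$.

The third example concerns the meaning of $\sigma^2$. Take $n=p=1$, $V=1$, $V_e=2$ and $\xi=1$. The threshold is $1/4$, and $\bxi_D=\bxi_O=0$ has error $1$. If $\sigma^2=1/2$ were the variance of $\beps$ instead of $\bet$, then (\ref{thr}) would hold although $MSE_{LS}=1/2<1$.

Finally, a rule for ties cannot be omitted: for $V=V_e=1$ the least squares estimate is itself one of the solutions of (\ref{est}).

\section{Conclusions}

The dominance theorem of \cite{bl} follows from the pairing (\ref{par}) of design columns with noise columns, through one exchange in the $l_1$ problem and one sum of squared column lengths. The threshold is valid against all linear unbiased estimators and is exact for the best of them. The guarantee applies to $l_1$ minimization in GSVD coordinates and does not extend, in general, to minimization in the original ones.

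\begin{thebibliography}{9}

\bibitem{bl} P. Barone, I. Lari, On a class of parameters estimators in linear models dominating the least squares one, based on compressed sensing techniques, arXiv:1405.0928 (2014). A journal version appeared in {\it Digital Signal Processing} (2016); all numbering and comments here refer to the arXiv text.

\bibitem{paige} C.C. Paige, The general linear model and the generalized singular value decomposition, {\it Linear Algebra Appl.} {\bf 70} (1985), 269--284.

\bibitem{knusel} L. Kn\"usel, The general linear model and the generalized singular value decomposition, Technical Report 048, Department of Statistics, University of Munich, 2009.

\bibitem{marq} D.W. Marquardt, Generalized inverses, ridge regression, biased linear estimation, and nonlinear estimation, {\it Technometrics} {\bf 12} (1970), 591--612.

\bibitem{dfku} P.S. Dhillon, D.P. Foster, S.M. Kakade, L.H. Ungar, A risk comparison of ordinary least squares vs ridge regression, {\it J. Mach. Learn. Res.} {\bf 14} (2013), 1505--1511.

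\bibitem{aitken} A.C. Aitken, On least squares and linear combination of observations, {\it Proc. Roy. Soc. Edinburgh} {\bf 55} (1935), 42--48.

\bibitem{ps} C.C. Paige, M.A. Saunders, Towards a generalized singular value decomposition, {\it SIAM J. Numer. Anal.} {\bf 18} (1981), 398--405.

\end{thebibliography}
\end{document}
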